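# An elementary proof of the criterion for optimal infidelity scaling in quantum state, detector and process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infidelity is a common measure of accuracy in quantum tomography, and it is hardest to control when the target is rank-deficient. Xiao *et al.* showed that the mean infidelity of a state, detector or process estimate from $N$ copies is $O(1/N)$ exactly when the mean squared error and the mean estimated null eigenvalues are both $O(1/N)$. Here we give a short, self-contained proof. Sufficiency follows by summing one inequality between two real numbers, and necessity follows from a polar decomposition. The proof needs no Taylor expansion and no perturbation theorem, and it treats all ranks, degeneracies and traces together. It also gives explicit bounds for every individual measurement record.

## I. Introduction

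Quantum state tomography (QST), quantum detector tomography (QDT) and quantum process tomography (QPT) each reconstruct a positive semidefinite matrix $S$ from $N$ state copies. The infidelity of an estimate $\hat S$ responds quadratically to small errors on the support of $S$, but linearly to weight placed on its kernel. An estimator with mean squared error (MSE) of order $1/N$ can therefore have infidelity of order $1/\sqrt N$. Adaptive protocols were designed to remove this loss for qubits [2] and qudits [3].

Xiao *et al.* [1, Theorem 1] found the exact condition for $O(1/N)$ infidelity in all three tasks. Their proof, the only one known to us, has three sources of complexity:

(i) It starts from a second-order expansion of the fidelity taken from Ref. [3], whose remainder must be controlled in expectation.

(ii) It compares true and estimated eigenspaces by a variant of the Davis–Kahan theorem [4]. It also invokes the Weyl and Fuchs–van de Graaf inequalities.

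(iii) It treats four cases, according to whether $S$ is a state and whether $S$ has full rank. The unnormalized cases involve expectations with the random number $\operatorname{Tr}\hat S$ in the denominator.

In this work we remove all three. We cap every eigenvalue at half the smallest positive eigenvalue of $S$. The capped trace of $\hat S$ then exceeds that of $S$ by at most the sum of the estimated null eigenvalues. This reduces sufficiency to a scalar inequality, and we never need to show that any eigenvectors are close.

## II. Results

### A. Preliminaries

Let $\|\cdot\|$ be the Frobenius norm. Let $S\ne0$ and $\hat S$ be positive semidefinite $d\times d$ matrices, with spectral decompositions

$$
S=\sum_{i=1}^d\lambda_i|\lambda_i\rangle\langle\lambda_i|,\qquad 
\hat S=\sum_{j=1}^d\hat\lambda_j|\hat\lambda_j\rangle\langle\hat\lambda_j|
$$

and eigenvalues in non-increasing order. Any orthonormal eigenbases may be used. Write

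$$
r=\operatorname{rank}S,\quad \lambda=\lambda_r>0,\quad s=\operatorname{Tr}S,\quad t=\operatorname{Tr}\hat S,\quad 
\phi=\operatorname{Tr}\sqrt{\sqrt{\hat S}\,S\sqrt{\hat S}} .
$$

We compare four errors:

$$
\delta=1-\frac{\phi^2}{st},\qquad \eta=(t-s)^2,\qquad 
\varepsilon=\|\hat S-S\|^2,\qquad \tau=\sum_{j>r}\hat\lambda_j .
$$

If $\hat S=0$, the formula for $\delta$ is undefined, and we allow $\delta$ to take any value in $[0,1]$.

The unified infidelity of Ref. [1] has the form

$$
1-F(\hat S,S)=a\,\delta+b\,\eta \tag{1}
$$

with constants $a,b>0$. For a system of dimension $d_0$, these are $a=1/(1-f)$ and $b=a/d_0^2$, where $f=1/d_0-1$ in QDT and $f=-1$ in QPT. In QST, $\eta=0$ and $a=1$, which gives the usual infidelity. We use only that $a$ and $b$ are fixed and positive.

### B. Characterization of optimal infidelity scaling

Let $\mathbb E$ denote the average over measurement outcomes.

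**Theorem 1** (Xiao *et al.* [1]). *Fix $S$, and for each $N$ let $\hat S\ge0$ be any estimator based on $N$ copies. Then $\mathbb E(1-F(\hat S,S))=O(1/N)$ if and only if both of the following hold:*

- *C1:* $\ \mathbb E\|\hat S-S\|^2=O(1/N)$;
- *C2:* $\ \mathbb E\sum_{j>r}\hat\lambda_j=O(1/N)$.

The proof, given in Methods, shows that every $\hat S\geq0$ satisfies

$$
s\,\delta\le\tau+\frac{3\varepsilon}{2\lambda},\qquad\qquad \eta\le d\,\varepsilon, \tag{2}
$$

$$
\varepsilon\le16s^2\delta+2\eta,\qquad\qquad \tau\le(2s+1)\delta+\eta. \tag{3}
$$

Each of the pairs $(\delta,\eta)$ and $(\varepsilon,\tau)$ thus bounds the other linearly, with coefficients that do not depend on $\hat S$. The estimate need not be close to $S$, and its trace need not be bounded above or away from zero.

The closest earlier inequalities concern estimates of rank at most $r$, for which $\tau=0$. For real matrices of this kind, Tu *et al.* [5, Lemma 5.4] bound the squared Procrustes (Bures) distance $s+t-2\phi$ by $\varepsilon/[2(\sqrt2-1)\lambda]$. For states of this kind with operator-norm error below $\lambda$, Afham, Sen and Tomamichel [6] bound the infidelity quadratically in that error. Theorem 1 concerns estimates of every rank, and we use neither result.

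## III. Discussion

We have reduced Theorem 1 to the deterministic bounds (2) and (3). The same criterion therefore holds with any rate in place of $1/N$. In a fixed dimension it is also uniform over targets with $\lambda$ bounded below and $s$ bounded above.

Taking expectations only at the end avoids a delicate step in Ref. [1], where $\mathbb E(\varepsilon/t^2)$ is treated as $O(1/N)$. This does not follow from C1 and C2. If $\hat S=S/N$ with probability $1/N$ and $\hat S=S$ otherwise, both conditions hold, while $\mathbb E(\varepsilon/t^2)$ grows like $N$. The theorem itself is unaffected.

For states, Eq. (2) is the dimension-free bound $1-F\le\tau+3\varepsilon/(2\lambda)$. Two examples show that its form cannot be improved:

- For $S=\operatorname{diag}(1,0)$ and $\hat S=\operatorname{diag}(1-x,x)$ with $x\to0$, we have $1-F=\tau=x$ and $\varepsilon=2x^2$. The coefficient of $\tau$ is thus optimal.
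- For $S=\operatorname{diag}(1-\lambda,\lambda)$ with $\lambda\le1/2$ and $\hat S=\operatorname{diag}(1,0)$, we have $\tau=0$ and $1-F=\varepsilon/(2\lambda)$. The factor $1/\lambda$ is thus necessary.

## IV. Methods

Several steps below are standard, and we reproduce them in full. Summing a scalar inequality over two eigenbases is the device behind the generalized Klein inequality [7] and the Nussbaum–Szkoła distributions [8]. Its use for $\|\sqrt{\hat S}-\sqrt S\|$, and the comparison of that distance with the fidelity, can be found in Ref. [9, Sec. 2.2]. The necessity part uses Uhlmann's choice of factors [10], the splitting in Ref. [5, Lemma 5.3], and Ky Fan's minimum principle [11].

Our contribution is the capped inequality (5) and its use to bring in $\tau$. A related idea in principal component analysis is to measure eigenvalues from a level inside the spectral gap [12, 13].

### A. A scalar inequality and its sum

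**Lemma 1.** *For every $\hat S\ge0$,*

$$
\big\|\sqrt{\hat S}-\sqrt S\big\|^2\le\tau+\frac{3\varepsilon}{2\lambda}. \tag{4}
$$

*Proof.* Let $m(x)=\min(x,\lambda/2)$. We claim that for $x\in\{0\}\cup[\lambda,\infty)$ and $y\ge0$,

$$
(\sqrt x-\sqrt y)^2\le m(y)-m(x)+\frac{3}{2\lambda}(x-y)^2 . \tag{5}
$$

Since $(u-\lambda)^2\ge0$, every real $u$ satisfies $\max(0,u-\lambda/2)\le u^2/(2\lambda)$. For $x=0$, taking $u=y$ gives $y-m(y)\le y^2/(2\lambda)$, which implies (5). For $x\ge\lambda$, take $u=x-y$, so that $\lambda/2-y\le u-\lambda/2$. Then (5) is the sum of

$$
m(x)-m(y)=\max\Big(0,\frac\lambda2-y\Big)\le\frac{(x-y)^2}{2\lambda}
\quad\text{and}\quad
(\sqrt x-\sqrt y)^2=\frac{(x-y)^2}{(\sqrt x+\sqrt y)^2}\le\frac{(x-y)^2}{\lambda}.
$$

Now let $w_{ij}=|\langle\lambda_i|\hat\lambda_j\rangle|^2$. Every row and column of $(w_{ij})$ sums to one. For any real function $g$, taking matrix elements between $\langle\lambda_i|$ and $|\hat\lambda_j\rangle$ gives

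$$
\|g(S)-g(\hat S)\|^2=\sum_{i,j}w_{ij}\big(g(\lambda_i)-g(\hat\lambda_j)\big)^2 .
$$

Summing (5) at $(x,y)=(\lambda_i,\hat\lambda_j)$ with weights $w_{ij}$ therefore yields

$$
\big\|\sqrt{\hat S}-\sqrt S\big\|^2\le\sum_{j=1}^d m(\hat\lambda_j)-\frac{r\lambda}{2}+\frac{3\varepsilon}{2\lambda}.
$$

The first $r$ terms of the sum total at most $r\lambda/2$, and the others total at most $\tau$. ∎

### B. Proof of Theorem 1

We first prove (2) and (3). If $\hat S=0$, they follow from $\tau=0$ and $\lambda s\le\varepsilon\le s^2=\eta\le d\varepsilon$. So let $t>0$, and put $M=\sqrt S\sqrt{\hat S}$ and $|M|=\sqrt{M^\dagger M}$. Then $\phi=\operatorname{Tr}|M|\ge\operatorname{Tr}M$.

*Sufficiency bounds.* Since $(t-\phi)^2\ge0$,

$$
s\,\delta=s-\frac{\phi^2}{t}\le s+t-2\phi\le s+t-2\operatorname{Tr}M=\big\|\sqrt{\hat S}-\sqrt S\big\|^2 . \tag{6}
$$

Lemma 1 now gives the first bound in (2). The second is the Cauchy–Schwarz inequality for $\operatorname{Tr}(\hat S-S)$.

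*Necessity bounds.* Take a polar decomposition $M=U|M|$ with $U$ unitary, and set $A=\sqrt{S/s}\;U$ and $B=\sqrt{\hat S/t}$. Then

$$
S=sAA^\dagger,\qquad \hat S=tBB^\dagger,\qquad \|A\|=\|B\|=1,\qquad \operatorname{Tr}(A^\dagger B)=\frac{\phi}{\sqrt{st}}=\sqrt{1-\delta}.
$$

Hence $0\le\delta\le1$ and $\|B-A\|^2=2-2\sqrt{1-\delta}\le2\delta$. The identity

$$
\hat S-S=s(B-A)B^\dagger+sA(B-A)^\dagger+(t-s)BB^\dagger
$$

gives $\sqrt\varepsilon\le2s\sqrt{2\delta}+\sqrt\eta$, and so $\varepsilon\le16s^2\delta+2\eta$.

Let $Q$ be the projector onto the kernel of $S$. The weights $q_j=\langle\hat\lambda_j|Q|\hat\lambda_j\rangle$ lie in $[0,1]$ and sum to $d-r$. Thus $\operatorname{Tr}(Q\hat S)=\sum_jq_j\hat\lambda_j$ is at least the sum $\tau$ of the $d-r$ smallest eigenvalues. Since $QA=0$,

$$
\tau\le\operatorname{Tr}(Q\hat S)=t\|Q(B-A)\|^2\le2t\delta=2s\delta+2(t-s)\delta\le2s\delta+\eta+\delta^2 .
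$$

As $\delta^2\le\delta$, this completes (3).

*Expectations.* Both terms in (1) are non-negative, so $\mathbb E(1-F)=O(1/N)$ if and only if $\mathbb E\delta$ and $\mathbb E\eta$ are both $O(1/N)$. By (2), C1 and C2 imply these two estimates. By (3), these two estimates imply C1 and C2. ∎

## Supplemental Material: the best constant in Lemma 1

This section is not needed for Theorem 1. It shows that a lower cap makes the scalar method exact.

**Proposition 1.** *The constant $3/2$ in Lemma 1 can be replaced by $c=(1+\sqrt2)/2$, and by no smaller number.*

*Proof.* By homogeneity, assume $\lambda=1$. Put $\kappa=c-1=1/(4c)$ and $m(x)=\min(x,\kappa)$. The summation in Lemma 1 applies with $\kappa$ in place of $\lambda/2$, so it suffices to show

$$
(\sqrt x-\sqrt y)^2\le m(y)-m(x)+c(x-y)^2,\qquad x\in\{0\}\cup[1,\infty),\quad y\ge0 .
$$

For $x=0$, this follows from $\max(0,y-1/(4c))\le cy^2$. For $x\ge1$ and $y\ge\kappa$, it follows from $(\sqrt x-\sqrt y)^2\le(x-y)^2$. For $x\ge1$ and $y<\kappa$, we have $c^2y<c/4<x$, so $cy\le\sqrt{xy}$ and

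$$
c(x-y)^2\ge\frac{c(x-y)^2}{x}\ge cx-2cy\ge x+\kappa-2\sqrt{xy}.
$$

Adding $m(y)-m(x)=y-\kappa$ to both sides gives the claim.

Finally, $S=\operatorname{diag}(1,0)$ and $\hat S=\operatorname{diag}(0,\sqrt2-1)$ give $\tau=0$ and $\|\sqrt{\hat S}-\sqrt S\|^2=\sqrt2=c\,\varepsilon$. ∎

Since $c=1/[2(\sqrt2-1)]$, Proposition 1 and Eq. (6) recover Lemma 5.4 of Ref. [5] with the same constant, and extend it to complex estimates of arbitrary rank.
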